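# An Exact Convergence Criterion for the Consensus–Projection–Subgradient Flow on Time-varying Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the continuous-time protocol in which each node combines local averaging, a subgradient of its own convex cost and a projection onto its own closed convex set. Liu, Qiu and Xie proved its convergence for a fixed connected undirected graph, a common vanishing non-integrable gain, strictly convex differentiable costs and a common compact set. Here the graph is directed and time-varying, every node has its own gains, and the weights and gains are arbitrary nonnegative locally integrable functions of time. We prove that the states approach the optimal set in every finite-dimensional convex problem whose optimal set is nonempty and bounded if and only if they do so in at most $2n$ fixed scalar quadratic problems, where $n$ is the number of nodes. No connectivity, balance or constraint qualification is assumed. For a class of networks containing all weight-balanced ones, the criterion reduces to four explicit integral conditions. An example shows that the general criterion can hold on a network on which averaging alone fails to reach consensus.

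*Keywords:* Convex Optimization; Set Constraint; Multi-agent System; Directed Graph; Necessary and Sufficient Condition.

## 1. INTRODUCTION

Many tasks in estimation, resource allocation and cooperative control ask a network to minimize a sum of privately known costs under privately known constraints. A basic method is to let each node average with its neighbors, descend its own cost and move towards its own constraint set. This paper determines on which networks, and with which gains, that method works in continuous time.

In discrete time the method goes back to Nedić and Ozdaglar (2009) and Nedić et al. (2010). Square summability of the step sizes is relaxed in Wang and Ren (2016). Unbalanced switching graphs are studied in Li et al. (2021). There it is shown that the method may oscillate, and that it is correct on all uniformly jointly strongly connected graph sequences exactly when the local problems share a minimizer. Other methods use additional variables; see Gharesifard and Cortés (2014), Nedić and Olshevsky (2015) and Zeng et al. (2015).

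In continuous time, Shi et al. (2013) use averaging and projection to find a point in an intersection of convex sets. Liu et al. (2014) add a gradient term whose common gain $\alpha(t)$ vanishes and is not integrable. Their Theorem 6 gives convergence for strictly convex differentiable costs, a common compact set and a fixed connected undirected graph. They leave different sets and directed graphs as future work. Qiu et al. (2016) treat coercive convex costs and a common set over uniformly jointly connected graphs. Lin et al. (2017) allow different unbounded sets, for differentiable coercive costs, balanced and uniformly jointly strongly connected graphs with a dwell time, and a particular state-dependent gain of order $t^{-1/2}$. Touri and Gharesifard (2022) give a general sufficient condition for unconstrained problems, in which each node tracks the network average. These convergence conditions are sufficient ones, and they rely on a network that drives the nodes to agreement.

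In this paper we give a condition on the network and the gains that is both necessary and sufficient. Call the protocol *universal* if the states approach the optimal set in every convex problem whose optimal set is nonempty and bounded. For nonnegative locally integrable weights and gains we prove the following.

- The protocol is universal if and only if at most $2n$ linear equations, which describe it on scalar quadratic problems, have the correct limits (Theorem 5).
- For the gains of Liu et al. (2014), universality is equivalent to a single limit involving the transition matrix of the network (Corollary 6).
- If the network has an absolute probability vector bounded away from zero, universality is equivalent to four integral conditions, and it implies consensus (Theorem 7).

To our knowledge, no such characterization was known for arbitrary time-varying digraphs. When there are several minimizers, our conclusion concerns the distance to the optimal set. We claim neither convergence to a single point in that case nor a rate.

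The usual proof, which first establishes consensus and then studies the average state, is not available, because universality does not require the network to produce consensus (Section 5.2). Instead we use the solutions of the linear equations as correctors in a Lyapunov function, in the spirit of the perturbed test function method of Kushner (1984) and Evans (1989). The main difficulty is that the projections act much faster than the subgradients, so the corrected function must not increase along any projection. The approximation result in Lemma 2 makes this possible. Quadratic test costs also appear in Van Scoy and Lessard (2022), where they serve to define a class of linear algorithms.

We use the following notation. The transpose and the entries of a matrix $M$ are $M'$ and $[M]_{i,j}$. The vector of ones is $\mathbf 1$, the $j$-th unit vector is $e_j$, and $J=\frac1n\mathbf 1\mathbf 1'$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\|\cdot\|_\infty$ is the matrix norm induced by the latter. We write $r_+=\max\{r,0\}$. Inequalities between vectors or matrices are entrywise. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

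## 2. PRELIMINARIES

This section collects the tools needed from graph theory and convex analysis.

### 2.1 Preliminaries in Graph Theory

A network on $\mathcal V=\{1,\dots,n\}$ is given by locally integrable weights $a_{i,j}(t)\ge0$, $t\ge0$, with $a_{i,i}=0$. Node $i$ receives the state of node $j$ when $a_{i,j}(t)>0$. The Laplacian is defined by $[L(t)u]_i=\sum_ja_{i,j}(t)(u_i-u_j)$, and the network is *weight-balanced* if $\mathbf 1'L(t)=0$ for all $t$. For $\mathcal N\subseteq\mathcal V$ put
$$a_{\mathcal N}(t)=\sum_{i\in\mathcal N,\ j\notin\mathcal N}\big(a_{i,j}(t)+a_{j,i}(t)\big).$$
A *cut* is a nonempty proper subset of $\mathcal V$.

Let $B(t)\ge0$ be a locally integrable diagonal matrix. We denote the transition matrix of $\dot u=-(L+B)u$ by $\Phi_B(t,s)$, and write $\Phi=\Phi_0$. The following comparison principle is standard.

**Lemma 1.** For $t\ge s$ we have $0\le\Phi_B(t,s)\le\Phi(t,s)$ and $\Phi(t,s)\mathbf 1=\mathbf 1$, and the diagonal of $\Phi_B(t,s)$ is positive. If $\dot u\le-(L+B)u+\varphi$ with $\varphi$ locally integrable, then
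$$u(t)\le\Phi_B(t,s)u(s)+\int_s^t\Phi_B(t,r)\varphi(r)\,dr .$$

**Proof.** Let $\sigma$ be the trace of $L+B$, so that $0\le\sigma I-L-B\le\sigma I-L$. The Peano–Baker series gives $I\le e^{\int_s^t\sigma}\Phi_B\le e^{\int_s^t\sigma}\Phi$. The remaining claims follow from $L\mathbf 1=0$ and variation of constants. ∎

### 2.2 Convex Analysis

A convex function $f:\mathbb R^m\to\mathbb R$ is locally Lipschitz. Its subdifferential $\partial f$ is monotone, upper semicontinuous and bounded on bounded sets, and has nonempty compact convex values.

For a nonempty closed convex set $\mathcal C$, let $P_{\mathcal C}$ be the projection onto $\mathcal C$ and $|x|_{\mathcal C}=|x-P_{\mathcal C}(x)|$. The function $\frac12|x|^2_{\mathcal C}$ is convex and $C^1$, with monotone gradient $x-P_{\mathcal C}(x)$. Moreover,
$$\langle x-y,\;x-P_{\mathcal C}(x)\rangle\ge|x|_{\mathcal C}^2,\qquad y\in\mathcal C.\tag{1}$$

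**Lemma 2.** Let $\mathcal X_1,\dots,\mathcal X_q\subseteq\mathbb R^m$ be closed convex sets with a common point. Let $\mathcal M$ be the set of convex $C^1$ functions $p:\mathbb R^m\to[0,\infty)$ such that
$$\langle\nabla p(x),\,x-P_{\mathcal X_l}(x)\rangle\ge0\quad\text{for all }x\text{ and }l.\tag{2}$$
Then every continuous function on a compact subset of $\mathbb R^m$ is a uniform limit of differences $p-\tilde p$ with $p,\tilde p\in\mathcal M$.

**Proof.** The set $\mathcal M$ is a convex cone that contains the nonnegative constants, and $p\in\mathcal M$ implies $p^2\in\mathcal M$. Since $2p\tilde p=(p+\tilde p)^2-(p^2+\tilde p^2)$, the space $\mathcal M-\mathcal M$ is an algebra with unit. By the Stone–Weierstrass theorem it suffices to show that it separates any two points $u\ne v$.

Choose $0<r<|u-v|$ such that $|u|_{\mathcal X_l}\ge2r$ whenever $u\notin\mathcal X_l$. Let $\chi$ be smooth and nondecreasing, with $\chi(0)=0$ and $\chi=1$ on $[r^2,\infty)$. Put $\phi(x)=\chi(|x-u|^2)$, so that $\phi(u)=0$ and $\phi(v)=1$.

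Let $\Lambda$ bound both $|\nabla\phi|/r$ and the spectral norm of $\nabla^2\phi$ on $\mathbb R^m$. Take a common point $x_0$ of the sets and put $p_0(x)=\frac\Lambda2|x-x_0|^2$. By (1),
$$\langle\nabla p_0(x),x-P_{\mathcal X_l}(x)\rangle\ge\Lambda|x|_{\mathcal X_l}^2,$$
so $p_0\in\mathcal M$. The function $p_0+\phi$ is convex and nonnegative, and we check that it satisfies (2).

If $u\in\mathcal X_l$, then $\langle\nabla\phi(x),x-P_{\mathcal X_l}(x)\rangle\ge0$ by (1), because $\nabla\phi(x)$ is a nonnegative multiple of $x-u$. If $u\notin\mathcal X_l$ and $\nabla\phi(x)\ne0$, then $|x-u|\le r$ and hence $|x|_{\mathcal X_l}\ge r$. In that case
$$|\langle\nabla\phi(x),x-P_{\mathcal X_l}(x)\rangle|\le\Lambda r|x|_{\mathcal X_l}\le\Lambda|x|^2_{\mathcal X_l}.$$
Thus $p_0+\phi\in\mathcal M$, and $\phi\in\mathcal M-\mathcal M$. ∎

### 2.3 Non-smooth Analysis

Convex functions are the usual Lyapunov functions for averaging; see Moreau (2005) and Touri and Nedić (2014). We need this fact in the following form.

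**Lemma 3.** Let $V:\mathbb R^d\to\mathbb R$ be convex, and let $\dot\xi_i=\sum_ka_{i,k}(\xi_k-\xi_i)+v_i$ for $i\in\mathcal V$. Then $u_i=V(\xi_i)$ is locally absolutely continuous, and for almost every $t$,
$$\dot u_i\le-[Lu]_i+\langle g,v_i\rangle\quad\text{for all }g\in\partial V(\xi_i(t)).$$

**Proof.** The first claim holds because $V$ is locally Lipschitz. The function $r\mapsto V(\xi_i(r))-\langle g,\xi_i(r)\rangle$ has a minimum at $r=t$. Hence $\dot u_i=\langle g,\dot\xi_i\rangle$ whenever both derivatives exist. Finally, $\langle g,\xi_k-\xi_i\rangle\le u_k-u_i$. ∎

## 3. PROBLEM STATEMENT

Fix a partition of $\mathcal V$ into nonempty groups $\mathcal H_1,\dots,\mathcal H_q$, and let $l(i)$ be the index of the group of node $i$. Node $i$ knows a cost $f_i$ and a set $\mathcal X_{l(i)}$. Thus $q=1$ describes a common constraint and $q=n$ describes private constraints. The problem is
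$$\min F(x)=\sum_{i=1}^nf_i(x)\qquad\text{s.t. }x\in\mathcal X=\bigcap_{l=1}^q\mathcal X_l,\tag{3}$$
and the protocol is
$$\dot x_i\in\sum_{j=1}^na_{i,j}(t)(x_j-x_i)-\alpha_i(t)\,\partial f_i(x_i)+\beta_i(t)\big(P_{\mathcal X_{l(i)}}(x_i)-x_i\big).\tag{4}$$
The protocol of Liu et al. (2014) has $q=1$, constant symmetric weights, $\alpha_i=\alpha$ and $\beta_i=1$. Our assumptions are as follows.

**A1:** The functions $f_i:\mathbb R^m\to\mathbb R$ are convex, and the sets $\mathcal X_l\subseteq\mathbb R^m$ are closed and convex.

**A2:** The optimal set $\mathcal S$ of (3) is nonempty and bounded.

**A3:** The functions $a_{i,j}$, $\alpha_i$, $\beta_i$ are nonnegative and locally integrable on $[0,\infty)$.

A problem satisfying A1 and A2 is called *admissible*. For such a problem, $K$ denotes the compact set $\{x:|x|_{\mathcal S}\le2\}$, and $G$ is a bound on the norms of all subgradients of the $f_i$ on $K$.

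**Lemma 4.** Under A1–A3, for every initial time $s\ge 0$ and every initial state, (4) has a unique solution on $[s,\infty)$. For two solutions $x$ and $\tilde x$, the quantity $\max_i|x_i(t)-\tilde x_i(t)|$ is nonincreasing. For $p\in\mathcal S$ and $t\ge s$,
$$|x_i(t)-p|\le\sum_k[\Phi(t,s)]_{i,k}|x_k(s)-p|+G\int_s^t\max_k\alpha_k(r)\,dr.\tag{5}$$

**Proof.** The right-hand side of (4) has nonempty compact convex values. It is measurable in $t$, upper semicontinuous in $x$, and bounded on bounded sets by a locally integrable function of $t$. Such an inclusion has local solutions, which can be continued while they stay bounded (Deimling (1992), §5).

Apply Lemma 3 with $V=|\cdot|$ and $\xi_i=x_i-\tilde x_i$, taking $g=\xi_i/|\xi_i|$, or $g=0$ if $\xi_i=0$. Monotonicity gives $\dot u\le-Lu$. By Lemma 1, $\max_i u_i$ is nonincreasing, which also gives uniqueness. For $\xi_i=x_i-p$, the same argument gives $\dot u_i\le-[Lu]_i+G\alpha_i$. This yields (5), and hence global existence. ∎

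Given the network, the gains and the partition, we call (4) **universal** if, for every $m$ and every admissible problem, all solutions satisfy
$$\lim_{t\to\infty}|x_i(t)|_{\mathcal S}=0,\qquad i=1,\dots,n.\tag{6}$$
If the minimizer $x^*$ is unique, (6) says that $x_i(t)\to x^*$ for all $i$.

We shall compare universality with the following $n+q$ *test problems*, all with $m=1$.

- For $j\in\mathcal V$, let $f_j(x)=\frac12(x-1)^2$, let $f_i(x)=\frac12x^2$ for $i\ne j$, and let all sets be $[0,1]$. The minimizer is $1/n$.
- For $l\le q$, let all costs be $\frac12(x-1)^2$, let $\mathcal X_l=[-1,0]$, and let the other sets be $[-1,1]$. The minimizer is $0$.

Let $D=\mathrm{diag}\{\alpha_1,\dots,\alpha_n\}$. Let $B_l$ be the diagonal matrix with entries $\beta_i$ for $i\in\mathcal H_l$ and $0$ otherwise. Consider the linear equations
$$\dot y^j=-Ly^j+D(e_j-y^j),\qquad y^j(0)=0,\tag{7}$$
$$\dot w^l=-Lw^l+D(\mathbf 1-w^l)-B_lw^l,\qquad w^l(0)=0.\tag{8}$$
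Lemma 1, applied to $-y^j$, $y^j-\mathbf 1$, $-w^l$ and $w^l-\mathbf 1$, shows that these solutions stay in $[0,1]^n$. They are therefore exactly the solutions of (4) on the test problems with zero initial state. Define
$$E(t)=\max_{j,l}\max\Big\{\big|y^j(t)-\tfrac1n\mathbf 1\big|_\infty,\ |w^l(t)|_\infty\Big\},$$
$$z(t)=\mathbf 1-\sum_jy^j(t)=\Phi_D(t,0)\mathbf 1 .$$
All entries of $z$ are positive, and $|z|_\infty\le nE$.

## 4. CONVERGENCE ANALYSIS

We first state the main theorem and two explicit forms of it.

**Theorem 5.** Suppose A3 holds. The following are equivalent.

(a) Protocol (4) is universal.

(b) On each of the $n+q$ test problems, the solution of (4) with $x(0)=0$ converges to the minimizer.

(c) $E(t)\to0$ as $t\to\infty$.

Moreover, for every admissible problem and every $\varepsilon>0$ there is $\delta>0$, independent of the network, the gains and the initial state, with the following property. If $z(t)\to0$ and $\limsup_{t\to\infty}E(t)<\delta$, then every solution satisfies
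$$\limsup_{t\to\infty}\ \max_i|x_i(t)|_{\mathcal S}\le\varepsilon.\tag{9}$$

**Corollary 6.** Suppose A3 holds, $\beta_i=1$ and $\alpha_i=\alpha$ for all $i$, and $\alpha(t)\to0$. For any partition, (4) is universal if and only if
$$\lim_{t\to\infty}\int_0^t\alpha(s)\,e^{-\int_s^t\alpha}\,\Phi(t,s)\,ds=J.\tag{10}$$

For $q=1$ the test problems have strictly convex differentiable costs and a common compact set. So (10) is also necessary within the problem class of Liu et al. (2014). It is the weakest hypothesis that can replace their assumption on the graph.

For the second explicit form we use an additional assumption.

**A4:** The equation $\dot\pi'=\pi'L$ has a solution with $\pi(t)'\mathbf 1=1$ and $\pi_i(t)\ge\pi_*>0$ for all $i$ and $t$.

Such a $\pi$ is called an absolute probability vector, and A4 is the continuous-time form of the class $\mathcal P^*$ of Touri and Nedić (2014). It holds in each of the following cases.

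- The network is weight-balanced. Take $\pi=\mathbf 1/n$.
- The digraph is fixed and strongly connected. Take the normalized left null vector of $L$.
- For some $T$, all entries of $\Phi(t+T,t)$ are at least $\pi_*$ for all $t$, as under the usual uniform joint strong connectivity assumptions. Take for $\pi(t)'$ a subsequential limit of $\mathbf 1'\Phi(k,t)/n$ as $k\to\infty$.

For locally integrable functions $u$ and $v\ge0$, write $u\prec v$ if for every $\varepsilon>0$ there is $T$ such that
$$\Big|\int_s^tu\Big|\le\varepsilon\Big(1+\int_s^tv\Big)\qquad\text{for all }t\ge s\ge T.$$

**Theorem 7.** Suppose A3 and A4 hold. Put $\gamma_i=\pi_i\alpha_i$, $\gamma=\sum_i\gamma_i$ and $b_l=\sum_{i\in\mathcal H_l}\beta_i$. Then (4) is universal if and only if

(i) $\int_0^\infty\gamma=\infty$;

(ii) $\gamma_j-\gamma/n\prec\gamma$ for every node $j$;

(iii) $\gamma\prec a_{\mathcal N}$ for every cut $\mathcal N$;

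(iv) $\gamma\prec b_l$ for every $l$.

In that case we also have $x_i(t)-x_j(t)\to0$ for every admissible problem and every solution.

For a fixed connected undirected graph with $\alpha_i=\alpha$ and $\beta_i=1$, these conditions reduce to
$$\int_0^\infty\alpha=\infty,\qquad\lim_{t\to\infty}\int_t^{t+1}\alpha=0.$$
This case contains Theorem 6 of Liu et al. (2014). Condition (ii) does not require the ratios of the gains to converge. For instance, on the same graph (i)–(iv) hold for $\alpha_i(t)=(1+\sin(t+i))/(1+t)$ and $\beta_i=1$.

In Theorem 5, (a) implies (b) because the test problems are admissible, and (b) is equivalent to (c) by Section 3. Since (c) implies $z\to0$, the implication from (c) to (a) follows from (9). We prove (9) in three steps: construction of a Lyapunov function, local convergence and global convergence. Throughout these steps we fix an admissible problem and, without loss of generality, $\varepsilon\in(0,1/3]$.

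### 4.1 Lyapunov function construction

Write $W(x)=\frac12|x|_{\mathcal S}^2$ and $\sigma_i=(e_i-\frac1n\mathbf 1,\,1,\dots,1)\in\mathbb R^{n+q}$. For a function of $(x,c)\in\mathbb R^m\times\mathbb R^{n+q}$, let $\partial_k$ denote the partial derivative with respect to $c_k$. The next lemma involves neither the network nor the gains.

**Lemma 8.** There are $\delta,\eta>0$ and a convex $C^1$ function $V:\mathbb R^m\times\mathbb R^{n+q}\to\mathbb R$ such that the following hold whenever $x\in K$ and $|c|_\infty\le\delta$. First,
$$W(x)\le V(x,c)\le W(x)+\varepsilon^2/4.\tag{11}$$
Second, for every $l$ with $c_{n+l}\ge0$,
$$\langle\nabla_xV,P_{\mathcal X_l}(x)-x\rangle-c_{n+l}\,\partial_{n+l}V\le0.\tag{12}$$
Third, if $|x|_{\mathcal S}\ge\varepsilon/2$, then for every $i$ and every $g\in\partial f_i(x)$,
$$-\langle\nabla_xV,g\rangle+\langle\nabla_cV,\sigma_i-c\rangle\le-\eta.\tag{13}$$

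**Proof.** *Choice of constants.* Define the continuous functions
$$h_j(x)=f_j(x)-f_j(P_{\mathcal S}(x)),\qquad\bar h=\frac1n\sum_jh_j=\frac1n\big(F-\min_{\mathcal X}F\big).$$
Let $K_\varepsilon=\{x\in K:|x|_{\mathcal S}\ge\varepsilon/2\}$. Since $\bar h>0$ on $K_\varepsilon\cap\mathcal X$, the open sets $\{x:\bar h(x)+M\sum_l|x|^2_{\mathcal X_l}>0\}$, $M>0$, cover $K_\varepsilon$. They increase with $M$. By compactness there are $M,\eta>0$ such that
$$\bar h(x)+M\sum_l|x|_{\mathcal X_l}^2\ge2\eta,\qquad x\in K_\varepsilon.\tag{14}$$
Put $\theta=\min\{\varepsilon^2/4,\ \eta/(G+2q+3)\}$, and define $\psi:K\to\mathbb R^{n+q}$ by
$$\psi_j=h_j\quad(j\le n),\qquad\psi_{n+l}(x)=\theta-M|x|^2_{\mathcal X_l}\quad(l\le q).$$

*Definition of $V$.* By Lemma 2 there are $p_k,\tilde p_k\in\mathcal M$ with $|p_k-\tilde p_k-\psi_k|\le\theta/2$ on $K$. For $\lambda>0$ let
$$U(x,c)=\frac1{2\lambda}\sum_{k=1}^{n+q}\Big[\big(\lambda p_k(x)+c_k\big)_+^2+\big(\lambda\tilde p_k(x)-c_k\big)_+^2\Big].$$
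The function $r\mapsto r_+^2$ is convex, nondecreasing and $C^1$. Hence $U$ is nonnegative, jointly convex and $C^1$. The gradient $\nabla_xU$ is a nonnegative combination of the $\nabla p_k$ and $\nabla\tilde p_k$, so (2) gives
$$\langle\nabla_xU,P_{\mathcal X_l}(x)-x\rangle\le0\quad\text{for all }x,\ c,\ l.\tag{15}$$

At $c=0$ we have $\partial_kU=p_k-\tilde p_k$, while $U$ and $\nabla_xU$ are proportional to $\lambda$. Fix $\lambda$ so small that $U(x,0)\le\theta/2$ and $|\nabla_xU(x,0)|\le\theta/2$ on $K$. By uniform continuity on compact sets, there is $\delta\in(0,1/M]$ such that for $x\in K$ and $|c|_\infty\le\delta$,
$$U\le\theta,\quad|\nabla_xU|\le\theta,\quad|\nabla_cU-\psi(x)|_\infty\le\theta,\quad|\langle\nabla_cU,c\rangle|\le\theta.\tag{16}$$
Set $V=W+U$. Then (11) holds.

*Proof of (12).* Since $P_{\mathcal S}(x)\in\mathcal X_l$, (1) gives $\langle\nabla W,P_{\mathcal X_l}(x)-x\rangle\le-|x|^2_{\mathcal X_l}$. By (16), $\partial_{n+l}V\ge-M|x|^2_{\mathcal X_l}$. Together with (15), this bounds the left side of (12) by
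$$-(1-Mc_{n+l})|x|^2_{\mathcal X_l}\le0.$$

*Proof of (13).* The subgradient inequality gives
$$-\langle\nabla W,g\rangle=\langle g,P_{\mathcal S}(x)-x\rangle\le-h_i(x).$$
Also,
$$\langle\psi(x),\sigma_i\rangle=h_i(x)-\bar h(x)-M\sum_l|x|^2_{\mathcal X_l}+q\theta,$$
and the absolute values of the entries of $\sigma_i$ sum to at most $q+2$. By (16) and (14), the left side of (13) is at most
$$-h_i(x)+\theta G+\langle\psi(x),\sigma_i\rangle+(q+2)\theta+\theta\le-2\eta+(G+2q+3)\theta\le-\eta.\qquad∎$$

### 4.2 Local convergence

Take $\delta$ from Lemma 8. Assume that $z\to0$ and that $E(t)\le\delta$ for $t\ge T$. In this subsection we prove (9) for every solution that satisfies
$$\max_i|x_i(s)|_{\mathcal S}\le1\quad\text{at some time }s\ge T.\tag{17}$$

Collect the errors of node $i$ on the test problems in the vector
$$c^i=\big(y_i^1-\tfrac1n,\dots,y_i^n-\tfrac1n,\ w_i^1,\dots,w_i^q\big).$$
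For $t\ge T$ we have $|c^i|_\infty\le\delta$, and the last $q$ entries are nonnegative. By (7) and (8),
$$\dot c^i=\sum_ka_{i,k}(c^k-c^i)+\alpha_i(\sigma_i-c^i)-\beta_i\,c^i_{n+l(i)}e_{n+l(i)}.$$
Hence $\xi_i=(x_i,c^i)$ satisfies the equation of Lemma 3 with
$$v_i=\alpha_i\big(-g_i,\ \sigma_i-c^i\big)+\beta_i\big(P_{\mathcal X_{l(i)}}(x_i)-x_i,\ -c^i_{n+l(i)}e_{n+l(i)}\big)$$
for some $g_i\in\partial f_i(x_i)$.

Let $u_i=(V(\xi_i)-\varepsilon^2/2)_+$, which is a convex function of $\xi_i$. Consider an interval starting at $s$ on which all $x_i$ lie in $K$. There (11) gives $u_i\le W(x_i)\le2$.

If $u_i>0$, then $W(x_i)>\varepsilon^2/4$, so $|x_i|_{\mathcal S}\ge\varepsilon/2$. Lemma 3 with the subgradient $\nabla V(\xi_i)$, together with (12) and (13), gives $\dot u_i\le-[Lu]_i-\eta\alpha_i$. If $u_i=0$, the subgradient $0$ gives $\dot u_i\le-[Lu]_i$. With $\kappa=\min\{1,\eta/2\}$, both cases yield
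$$\dot u\le-(L+\kappa D)u.\tag{18}$$

By (17) we have $u(s)\le\frac12\mathbf 1$, and Lemma 1 preserves this bound. Thus $W(x_i)\le u_i+\varepsilon^2/2<1$, that is, $|x_i|_{\mathcal S}<\sqrt2$. By continuity the states never reach the boundary of $K$, so (18) holds on $[s,\infty)$.

Let $\hat z_i=z_i^\kappa$. Since $z>0$, $\dot z=-(L+D)z$ and $r\mapsto r^\kappa$ is concave,
$$\dot{\hat z}_i=\kappa z_i^{\kappa-1}\Big(\sum_ka_{i,k}(z_k-z_i)-\alpha_iz_i\Big)\ge-[(L+\kappa D)\hat z]_i .$$
Choose $C>0$ with $u(s)\le C\hat z(s)$. Lemma 1, applied to $u-C\hat z$, gives $u(t)\le C\hat z(t)\to0$. Therefore $\limsup_{t\to\infty} W(x_i)\le\varepsilon^2/2$, which is (9).

### 4.3 Global convergence

Let $x$ be any solution. Increase $T$, if necessary, so that $x(T)$ is defined. Take $p\in\mathcal S$ and a positive integer $N\ge2\max_i|x_i(T)-p|$. For $k=0,\dots,N$, let $x^{(k)}$ be the solution on $[T,\infty)$ with
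$$x_i^{(k)}(T)=p+\frac kN\big(x_i(T)-p\big).$$
By Lemma 4, $\max_i|x_i^{(k+1)}(t)-x_i^{(k)}(t)|\le1/2$ for all $t\ge T$.

The solution $x^{(0)}$ satisfies (17), and hence (9). If $x^{(k)}$ satisfies (9), then
$$\limsup_{t\to\infty}\ \max_i|x_i^{(k+1)}(t)|_{\mathcal S}\le\varepsilon+\tfrac12<1.$$
So $x^{(k+1)}$ satisfies (17), and hence (9). By induction, (9) holds for $x^{(N)}=x$. This completes the proof of Theorem 5. ∎

### 4.4 A common vanishing gain

We now prove Corollary 6. Here $\Phi_D(t,s)=e^{-\int_s^t\alpha}\Phi(t,s)$, so the $j$-th column of the integral in (10) is $y^j(t)$. By Theorem 5, it remains to show that (10) implies $w^l\to0$.

Taking row sums in (10) gives $\int_0^\infty\alpha=\infty$. Fix $j\in\mathcal H_l$ and put $v=w^l+ny^j-\mathbf 1$, so that $v-w^l\to0$. From (7), (8) and $w^l\ge0$,
$$\dot v\le-Lv-\alpha v+(n\alpha-w^l_j)e_j .$$
Let $\varepsilon>0$. For all large $t$ we have $n\alpha-w_j^l\le\varepsilon-v_j$. Then $u=v-\varepsilon\mathbf 1$ satisfies
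$$\dot u\le-(L+\alpha I+e_je_j')u.$$
The transition matrix of the corresponding equation lies between $0$ and $e^{-\int_s^t\alpha}\Phi(t,s)$, so it tends to zero. By Lemma 1, $\limsup_{t\to\infty} w_i^l\le\varepsilon$ for all $i$. Hence $w^l\to0$. ∎

### 4.5 Cut conditions and consensus analysis

This subsection proves Theorem 7. Under A4,
$$\dot u=-Lu+\varphi\quad\Longrightarrow\quad\frac d{dt}(\pi'u)=\pi'\varphi,\tag{19}$$
and $\max_i\alpha_i\le\gamma/\pi_*$.

Call an interval *connecting* if the integrals over it of $a_{\mathcal N}$, for every cut $\mathcal N$, and of $b_l$, for every $l$, are at least $1$. The next lemma adapts known arguments: the weighted quadratic function of Touri and Nedić (2014), the gap argument of Nedić et al. (2009), and the cut integrals of Hendrickx and Tsitsiklis (2013) and Martin and Girard (2013).

**Lemma 9.** Suppose A3 and A4 hold, and let $\rho=1-\pi_*/(27n^3)$. If $[s,t]$ consists of $k$ consecutive connecting intervals, then
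$$\|\Phi(t,s)-\mathbf 1\pi(s)'\|_\infty\le\sqrt{\rho^k/\pi_*},\qquad\|\Phi_{B_l}(t,s)\|_\infty\le\sqrt{\rho^k/\pi_*}.$$

**Proof.** Let $\dot u=-(L+B)u$, and consider two cases, each preserved in forward time:

- Case 1: $B=0$ and $\pi'u=0$.
- Case 2: $B=B_l$ and $u\ge0$.

For $Q=\sum_i\pi_iu_i^2$, differentiation gives
$$\dot Q=-\sum_{i,j}\pi_ia_{i,j}(u_i-u_j)^2-2\sum_i\pi_i[B]_{i,i}u_i^2.\tag{20}$$
It suffices to prove that $Q(t)\le\rho Q(s)$ when $[s,t]$ is a single connecting interval. Indeed, the two bounds then follow by iteration from $u(s)=v-\mathbf 1\pi(s)'v$ with $|v|_\infty\le1$, and from $u(s)=\mathbf 1$. Both choices have $Q(s)\le1$.

Assume $u(s)\ne0$. Scale $u$ so that the smallest interval $\mathcal I$ containing $0$ and all $u_i(s)$ has length $1$. Then $Q(s)\le1$, and by Lemma 1 all $u_i$ remain in $\mathcal I$. There is an interval $(\mu,\mu+1/n)\subseteq\mathcal I$ containing no $u_i(s)$. Let $\mathcal N=\{i:u_i(s)\ge\mu+1/n\}$.

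In Case 1, both endpoints of $\mathcal I$ are entries of $u(s)$, so $\mathcal N$ is a cut. In Case 2, $\mu\ge0$ and $\mathcal N$ is either a cut or $\mathcal V$. In both cases the function
$$\omega=a_{\mathcal N}+\sum_{i\in\mathcal N}[B]_{i,i}$$
satisfies $\int_s^t\omega\ge1$. Choose $\tau\in[s,t]$ with $\int_s^\tau\omega=1/(3n)$. We have
$$\dot u_i\ge\sum_{j\in\mathcal N}a_{i,j}(u_j-u_i)-\omega\quad(i\in\mathcal N),\qquad
\dot u_i\le\sum_{j\notin\mathcal N}a_{i,j}(u_j-u_i)+\omega\quad(i\notin\mathcal N).$$
Apply Lemma 1 to the two subnetworks. On $[s,\tau]$ it gives $u_i\ge\mu+\frac2{3n}$ for $i\in\mathcal N$ and $u_i\le\mu+\frac1{3n}$ for $i\notin\mathcal N$. By (20), $\dot Q\le-\pi_*\omega/(9n^2)$ there. Hence
$$Q(t)\le Q(\tau)\le Q(s)-\frac{\pi_*}{27n^3}\le\rho Q(s).\qquad∎$$

*Sufficiency.* Assume (i)–(iv) and fix $\varepsilon>0$. By (i), for large $t$ we can choose $s=s(t)$ with $\int_s^t\gamma=\varepsilon$, and then $s(t)\to\infty$. For any fixed $k$, split $[s,t]$ into $k$ intervals on each of which $\gamma$ has integral $\varepsilon/k$. By (iii) and (iv), all of them are connecting when $t$ is large. Lemma 9 therefore gives
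$$\Phi(t,s(t))-\mathbf 1\pi(s(t))'\to0,\qquad\Phi_{B_l}(t,s(t))\to0.\tag{21}$$

By (8) and Lemma 1,
$$w^l(t)\le\Phi_{B_l}(t,s)\mathbf 1+(\varepsilon/\pi_*)\mathbf 1.$$
Since $\varepsilon$ is arbitrary, $w^l\to0$. Similarly, (7) gives $|y^j(t)-\Phi(t,s)y^j(s)|_\infty\le\varepsilon/\pi_*$, so the differences between the entries of $y^j$ tend to zero.

Put $c=y^j-\mathbf 1/n$ and $\zeta=\pi'c$. Then $c_i-\zeta\to0$, and by (19),
$$\dot\zeta=\gamma_j-\gamma/n-\sum_i\gamma_ic_i.\tag{22}$$
By (ii), this has the form $\dot\zeta=-\gamma\zeta+\varphi$ with $\varphi\prec\gamma$. Take $s(t)$ as above with $\varepsilon=1$, and let $R(r)=\int_s^r\varphi$. Then $\max_{[s,t]}|R|\to0$ as $t\to\infty$. From $\frac d{dr}(\zeta-R)=-\gamma(\zeta-R)-\gamma R$ we obtain
$$|\zeta(t)|\le e^{-1}|\zeta(s)|+2\max_{[s,t]}|R|.$$
As $\zeta$ is bounded, taking upper limits gives $\zeta\to0$. Thus $E\to0$, and (4) is universal by Theorem 5.

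*Necessity.* Assume that (4) is universal, so that $E\to0$ and $z\to0$. By (19), $\frac d{dt}(\pi'z)\ge-(\gamma/\pi_*)\pi'z$. Since $\pi(0)'z(0)=1$, this forces (i).

Let $0<\varepsilon\le1/(2n)$, and let $t\ge s$ with $s$ so large that $E\le\varepsilon$ on $[s,\infty)$. Integrating (22) gives
$$\Big|\int_s^t(\gamma_j-\gamma/n)\Big|\le2\varepsilon+\varepsilon\int_s^t\gamma,$$
which proves (ii).

By (8) and (19), $\frac d{dt}(\pi'w^l)\ge\gamma/2-\varepsilon b_l$. Hence $\frac12\int_s^t\gamma\le\varepsilon+\varepsilon\int_s^tb_l$, which proves (iv).

For (iii), take a cut $\mathcal N$, a node $j\notin\mathcal N$, and $c=y^j-\mathbf 1/n$. For $i\in\mathcal N$,
$$\frac d{dt}(\pi_ic_i)=\sum_k\big(\pi_ia_{i,k}c_k-\pi_ka_{k,i}c_i\big)-\gamma_iy_i^j.$$
When we sum over $i\in\mathcal N$, the terms with $k\in\mathcal N$ cancel. Since $y_i^j\ge1/(2n)$, integration gives
$$\frac1{2n}\int_s^t\sum_{i\in\mathcal N}\gamma_i\le2\varepsilon+\varepsilon\int_s^ta_{\mathcal N}.$$
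Adding the same inequality for $\mathcal V\setminus\mathcal N$ proves (iii).

*Consensus.* Assume (i)–(iv), and let $x$ be a solution for an admissible problem. By (6) it is bounded. Fix $\varepsilon>0$ and take $s=s(t)$ as in (21). By (5) and (21), uniformly in $p\in\mathcal S$,
$$|x_i(t)-p|\le\sum_k\pi_k(s)|x_k(s)-p|+G\varepsilon/\pi_*+o(1).$$
Both sides are $1$-Lipschitz in $p$. By (6), the inequality therefore also holds for $p=x_j(t)$ and for $p=x_k(s)$. Apply it first to node $i$ with $p=x_j(t)$, and then to node $j$ with $p=x_k(s)$. This gives
$$|x_i(t)-x_j(t)|\le\sum_{k,k'}\pi_k(s)\pi_{k'}(s)|x_k(s)-x_{k'}(s)|+2G\varepsilon/\pi_*+o(1).$$
Let $\Delta=\limsup_{t\to\infty}\max_{i,j}|x_i(t)-x_j(t)|$. The terms with $k=k'$ vanish and $\sum_k\pi_k^2\ge1/n$, so
$$\Delta\le(1-1/n)\Delta+2G\varepsilon/\pi_*.$$
As $\varepsilon$ is arbitrary, $\Delta=0$. This completes the proof of Theorem 7. ∎

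## 5. APPLICATION TO TWO SWITCHING NETWORKS

In this section $\alpha_i=\alpha$ and $\beta_i=1$ for all $i$, and the partition is arbitrary.

### 5.1 Intermittent communication

Let $n\ge2$. Suppose that a fixed connected undirected graph is active only on the intervals $[t_k,t_k+1]$, where $t_{k+1}\ge t_k+1$. Let $\alpha\to0$ and $\int_0^\infty\alpha=\infty$. Then A4, (i), (ii) and (iv) hold, and (iii) is equivalent to
$$\lim_{k\to\infty}\int_{t_k}^{t_{k+1}}\alpha=0.\tag{23}$$
Indeed, each $a_{\mathcal N}$ has the same positive integral over every period $[t_k,t_{k+1})$, so (iii) implies (23). Conversely, an interval that meets $N$ periods contains at least $N-2$ of them, so (23) implies (iii).

For $t_k=k^r$ with $r\ge1$, and $\alpha=(1+t)^{-\nu}$ with $0<\nu\le1$, the protocol is thus universal exactly when
$$r(1-\nu)<1.$$
For the gain $(1+t)^{-0.8}$, which Liu et al. (2014) use for temperature regulation, the condition is $r<5$.

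### 5.2 Optimization on a network that does not reach consensus

Take three nodes, indexed modulo $3$, and $\alpha(t)=1/(1+t)$. Put $t_k=k^2$ and call $[t_k,t_{k+1})$ phase $k$, for $k\ge0$. In phase $k$ the only nonzero weight is $a_{k+2,k}=1$. Thus node $k+2$ listens to node $k$ in phase $k$, and listens to no node in phases $k+1$ and $k+2$. Networks of this kind are known obstacles to consensus; see Moreau (2005) and Blondel et al. (2005).

*Averaging fails.* Let $\dot u=-Lu$ with $u(0)\in[0,1]^3$, $u_0(0)=0$ and $u_1(0)=1$. Put $r_k=u_k(t_{k+1})$. During phase $k$, nodes $k$ and $k+1$ hold the constant values $r_k$ and $r_{k+1}$. We have $r_0=0$, $r_1=1$ and $|r_{k+2}-r_k|\le e^{-(2k+1)}$. Since $\sum_{k\ge0}e^{-(2k+1)}<1/2$, at every time two of the nodes differ by more than $1/2$.

*The protocol is universal.* Fix $j$, and put $y=y^j$ and $v_k=y_k(t_{k+1})$. Let $\iota_k=1$ if $k\equiv j\pmod 3$, and $\iota_k=0$ otherwise. In phase $k$, the difference $d=y_{k+2}-y_k$ satisfies
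$$\dot d=-(1+\alpha)d+\alpha(\iota_{k+2}-\iota_k),$$
so $|d(t_{k+1})|\le e^{-(2k+1)}+\alpha(t_k)=O(k^{-2})$. Over the next two phases, $y_{k+2}-\iota_{k+2}$ is multiplied by
$$\frac{1+t_{k+1}}{1+t_{k+3}}=1-\frac4k+O(k^{-2}).$$
Therefore $v_{k+2}=v_k+\frac4k(\iota_{k+2}-v_k)+O(k^{-2})$. Exactly one of $\iota_{k+2},\iota_{k+4},\iota_{k+6}$ equals $1$, so
$$v_{k+6}-\tfrac13=\Big(1-\frac{12}k\Big)\big(v_k-\tfrac13\big)+O(k^{-2}).$$
It follows that $v_k\to1/3$.

At time $t_{k+1}$, the three entries of $y$ are $v_k$, $v_{k+1}+O(1/k)$ and $v_k+O(k^{-2})$. During the following phase, $|y-\frac13\mathbf 1|_\infty$ grows by at most $\int_{t_{k+1}}^{t_{k+2}}\alpha=O(1/k)$, by Lemma 1. Hence $y^j\to\frac13\mathbf 1$, and (4) is universal by Corollary 6.

On this network all nodes converge to the minimizer of any admissible problem that has only one, although averaging alone does not make them agree. Taking $f_i=0$ and $\mathcal X_l=[0,1]$ also shows that the consensus conclusion of Theorem 7 cannot be added to Theorem 5.

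## 6. CONCLUSION

For nonnegative locally integrable weights and gains, we have shown that the consensus–projection–subgradient flow approaches the optimal set of every admissible problem exactly when it solves $n+q$ scalar quadratic problems. This covers different constraint sets and directed graphs, the two extensions proposed by Liu et al. (2014). Under A4, and in particular on weight-balanced networks, the criterion consists of four integral conditions on the weights and gains. Our proof uses compactness, so it gives no explicit relation between $\delta$ and $\varepsilon$ in Theorem 5. Finding such a relation for regular constraints, and treating unbounded optimal sets, are natural next questions.

## REFERENCES

Blondel, V.D., Hendrickx, J.M., Olshevsky, A., and Tsitsiklis, J.N. (2005). Convergence in multiagent coordination, consensus, and flocking. In *Proceedings of the 44th IEEE Conference on Decision and Control*, 2996–3000.

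Deimling, K. (1992). *Multivalued Differential Equations*. De Gruyter, Berlin.

Evans, L.C. (1989). The perturbed test function method for viscosity solutions of nonlinear PDE. *Proceedings of the Royal Society of Edinburgh, Section A*, 111, 359–375.

Gharesifard, B. and Cortés, J. (2014). Distributed continuous-time convex optimization on weight-balanced digraphs. *IEEE Transactions on Automatic Control*, 59(3), 781–786.

Hendrickx, J.M. and Tsitsiklis, J.N. (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control*, 58(1), 214–218.

Kushner, H.J. (1984). *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.

Li, W., Chen, Z., Lou, Y., and Hong, Y. (2021). Convergence properties of the distributed projected subgradient algorithm over general graphs. arXiv:2103.16993.

Lin, P., Ren, W., Yang, C., and Gui, W. (2017). Distributed continuous-time and discrete-time optimization with nonuniform unbounded convex constraint sets and nonuniform stepsizes. arXiv:1703.08898.

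Liu, S., Qiu, Z., and Xie, L. (2014). Continuous-time distributed convex optimization with set constraints. In *Preprints of the 19th IFAC World Congress*, Cape Town.

Martin, S. and Girard, A. (2013). Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights. *SIAM Journal on Control and Optimization*, 51(3), 2568–2584.

Moreau, L. (2005). Stability of multiagent systems with time-dependent communication links. *IEEE Transactions on Automatic Control*, 50(2), 169–182.

Nedić, A. and Olshevsky, A. (2015). Distributed optimization over time-varying directed graphs. *IEEE Transactions on Automatic Control*, 60(3), 601–615.

Nedić, A., Olshevsky, A., Ozdaglar, A., and Tsitsiklis, J.N. (2009). On distributed averaging algorithms and quantization effects. *IEEE Transactions on Automatic Control*, 54(11), 2506–2517.

Nedić, A. and Ozdaglar, A. (2009). Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control*, 54(1), 48–61.

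Nedić, A., Ozdaglar, A., and Parrilo, P.A. (2010). Constrained consensus and optimization in multi-agent networks. *IEEE Transactions on Automatic Control*, 55(4), 922–938.

Qiu, Z., Liu, S., and Xie, L. (2016). Distributed constrained optimal consensus of multi-agent systems. *Automatica*, 68, 209–215.

Shi, G., Johansson, K.H., and Hong, Y. (2013). Reaching an optimal consensus: Dynamical systems that compute intersections of convex sets. *IEEE Transactions on Automatic Control*, 58(3), 610–622.

Touri, B. and Gharesifard, B. (2022). A unified framework for continuous-time unconstrained distributed optimization. arXiv:2211.04358.

Touri, B. and Nedić, A. (2014). Product of random stochastic matrices. *IEEE Transactions on Automatic Control*, 59(2), 437–448.

Van Scoy, B. and Lessard, L. (2022). A universal decomposition for distributed optimization algorithms. arXiv:2206.07096.

Wang, P. and Ren, W. (2016). Distributed subgradient-based multi-agent optimization with more general step sizes. arXiv:1602.00048.

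Zeng, X., Yi, P., and Hong, Y. (2015). Distributed continuous-time algorithm for constrained convex optimizations via nonsmooth analysis approach. arXiv:1510.07386.
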